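\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fitting Without Revealing:\\ The Exact Danger Zone for Memorization in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can leak their training data, and experiments trace this to a danger zone of medium noise levels. It has been unclear whether such a zone is a trait of particular networks or a limit on all training. We prove that it is a limit and compute its edges. Suppose that $N$ training points come from an unknown population whose density relative to a known homogeneous reference is at most $e^R$. Let $\cI_\sigma$ be the information that a noisy reference sample carries about the clean one. In the worst case over such populations, and to leading order, fitting the denoising objective forces the training data to be reconstructible exactly when $\log N<\cI_\sigma<\log N+R$. Inside this band, every learner that fits even one noise level returns a training point on a single fixed query with constant probability. Outside it, one learner attains the optimal training error at both ends, while its weights give an unbounded attacker essentially no advantage. For the isotropic reference and subexponential $N$, we also solve the full trade-off, for every noise schedule and every training error curve. The minimax reconstruction error is the training error at the noise level where the area under the curve reaches $R$. Overfitting at any smaller noise level costs nothing.
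\end{abstract}

\section{Introduction}

A diffusion model is trained to recover its training images from noisy copies, and trained models sometimes hand these images to their users \cite{carlini,somepalli}. The usual diagnosis blames the objective, whose exact minimizer generates nothing but training data \cite{gu}. On this view, low training error conflicts with privacy, and the conflict is worst at small noise, where the minimizer is nearly a nearest neighbor map.

Dodson, Gao, Wang, Wang and Wan \cite{dodson} found a different picture in trained networks. Both ends of the noise schedule are calm, and memorization forms in a \emph{danger zone} between them. They conjecture that leaving this zone out of training mitigates memorization, and they support this with experiments. They leave open the precise range of the zone and a theory of the medium regime. Moreover, their explanation of the small noise end relies on the inductive bias of the network, and it does not say what someone holding the weights could recover.

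\paragraph{Our work.}
We ask the question in a form that does not depend on the architecture, the optimizer or the sampler: \emph{At which noise levels does fitting the training objective force a model to give its training data away?}

The answer involves the sample size $N$ and a number $R$ that bounds, in nats, how far the population is from a reference distribution known to the learner. With $\cI_\sigma$ the mutual information between a reference sample and its noisy copy, the danger zone is
\[
\log N<\cI_\sigma<\log N+R
\]
(Theorem~\ref{thm:zone}). Inside it, no learner can both fit and protect its data for all populations. Outside it, a single learner does both at all noise levels at once. In particular, a model can denoise its training set perfectly at small noise although no one can read that set from its weights. The width of the zone is $R$, so the zone is created by what the learner does not know about the population.

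Networks fit their data only partly, so we next allow an arbitrary curve of training errors. For the isotropic reference we determine the smallest reconstruction error that an attacker can force (Theorem~\ref{thm:area}). One integrates the training error, starting from the large noise end, until the area reaches $R$. The training error at that point is the answer. This gives the exact worst-case price of any pattern of undertraining.

\paragraph{More related work.}
The edge $\cI_\sigma=\log N$ is the known collapse transition of the empirical optimal denoiser \cite{biroli}, which was recently extended to restricted observations in \cite{hunt}. Other recent works relate memorization to local coverage \cite{merger}, observe a train--test gap at medium noise \cite{kaiser}, or study the conflict between training and test losses \cite{farghly}. Existing defenses modify training at small noise \cite{shah} or privatize the denoiser \cite{cheng,do}. Reconstruction under differential privacy is studied in \cite{balle,cairney}, and our attack model follows \cite{balle}. Those guarantees do not cover models that interpolate their data. To our knowledge, the second edge of the zone and the area formula are new.

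Several of our tools come from other areas. Hiding a point among decoys is the idea of the fuzzy vault \cite{juels}, and storing it modulo a lattice is a standard secure sketch \cite{linnartz,dodis}. Fuller, Reyzin and Smith \cite{fuller} showed that such sketches can fail when the source distribution is unknown, which is the closest precedent for our lower bounds. Our hard populations resemble the long-tailed mixtures of \cite{feldman,brown}. The layered construction in Section~\ref{sec:area} draws on source coding with side information \cite{wyner,heegard} and its version with an eavesdropper \cite{villard}.

\section{Background}

We follow the notation of \cite{dodson}. The training set $\cD=\{x_i\}_{i=1}^N$ is drawn i.i.d.\ from a population $p$ on $\R^d$, and $p_\cD$ is its empirical distribution. We write $\bm X_\sigma=\bm X+\sigma\bm Z$, where $\bm Z\sim\cN(0,I_d)$ is always independent of everything else. The density of $\sigma\bm Z$ is $\phi_\sigma$, and $p_\sigma=p*\phi_\sigma$.

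\paragraph{Populations.}
We fix a \emph{reference distribution} $q$ supported in $\{\|x\|\le\sqrt d\}$ and a number $R\ge0$. The population is an unknown member of
\[
\cP:=\{p:\ dp/dq\le e^R\}.
\]
Thus $q$ describes what is known about the data in advance, and $R$ bounds the log-likelihood that could be gained by knowing $p$.

\paragraph{Training.}
A \emph{learner} is any randomized map from $\cD$ to weights $\theta$ that determine denoisers $m^\theta_\sigma:\R^d\to\R^d$. It may depend on $q$ and $R$, but not on $p$. Its training error at level $\sigma$ is $\frac1d\E\|m^\theta_\sigma(\bm X_\sigma)-\bm X\|^2$ with $\bm X\sim p_\cD$.

\paragraph{Optimal solution.}
The training error is minimized by the empirical optimal denoiser $m_\sigma(y)=\sum_iw_i(y,\sigma)x_i$, with posterior weights $w_i(y,\sigma)\propto\phi_\sigma(y-x_i)$. The expected excess over this minimum is
\[
\cE_\sigma(p):=\frac1d\,\E\|m^\theta_\sigma(\bm X_\sigma)-m_\sigma(\bm X_\sigma)\|^2,\qquad \bm X\sim p_\cD,
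\]
where the expectation includes $\cD$ and $\theta$. A learner \emph{fits} level $\sigma$ if $\sup_{p\in\cP}\cE_\sigma(p)\to0$.

\paragraph{Reconstruction.}
An \emph{attacker} knows $p$, the learner and $\theta$, has unlimited computing power, and outputs a point $\hat x$. It \emph{succeeds at resolution $\Delta$} if $\min_i\|\hat x-x_i\|^2\le\Delta d$. Let $\beta(\Delta)$ be the supremum of the $q$-measures of balls of radius $\sqrt{\Delta d}$. An attacker who never sees $\theta$ succeeds with probability at most
\begin{equation}\label{eq:baseline}
Ne^R\beta(\Delta).
\end{equation}
When \eqref{eq:baseline} is at most one, it is attained up to a constant factor by a population that puts as much mass as possible on one ball. It is therefore the worst-case baseline for leakage.

\paragraph{Asymptotics.}
We put $\Lambda:=\log N+R$ and let $d,N\to\infty$ with $\log d=o(\Lambda)$. The objects $q$, $R$ and $\sigma$ may vary with $d$ unless they are declared fixed.

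\section{Reconstruction Across Noise Regimes}

\subsection{The Information in a Noisy Sample}

\begin{definition}
The \emph{information density} at noise level $\sigma$ is
\[
\imath_\sigma(x;y):=\log\frac{\phi_\sigma(y-x)}{q_\sigma(y)}.
\]
The reference $q$ is \emph{homogeneous} if, for each $\sigma$, the mean $\cI_\sigma:=\E\,\imath_\sigma(x;x+\sigma\bm Z)$ is the same for all $x$ in its support.
\end{definition}

We assume that $q$ is homogeneous. Then $\cI_\sigma$ is the mutual information between $\bm X\sim q$ and $\bm X_\sigma$, and it grows as $\sigma$ decreases. The uniform distribution on an orbit of any compact group of orthogonal maps is homogeneous. Examples are the sphere, the cube $\{\pm1\}^d$, matrices with prescribed singular values, and images with a prescribed power spectrum and random phases.

The transitions below are sharp because the information density always concentrates (see Appendix~\ref{app:prelim} for the proof).

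\begin{lemma}\label{lem:conc}
For any distribution $q$ with bounded support, any $x\in\R^d$ and any $\sigma>0$, the variable $\imath=\imath_\sigma(x;x+\sigma\bm Z)$ satisfies $\operatorname{Var}(\imath)\le8\,\E\imath+64$.
\end{lemma}

\subsection{Characterization of the Noise Regimes}

Fix an arbitrarily small $\epsilon\in(0,1)$. We define three regimes by the middle column of the following table.

\begin{center}
\small
\begin{tabular}{lcc}
\toprule
Regime & Definition & Fitting forces reconstruction\\
\midrule
Small noise & $\cI_\sigma\ge(1+\epsilon)\Lambda$ & No\\
Medium noise (danger zone) & $(1+\epsilon)\log N\le\cI_\sigma\le(1-\epsilon)\Lambda$ & Yes\\
Large noise & $\cI_\sigma\le(1-\epsilon)\log N$ & No\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[The danger zone]\label{thm:zone}
Let $q$ be homogeneous.
\begin{enumerate}
\item There is a learner with $\cE_\sigma(p)\to0$, uniformly over $p\in\cP$ and over all $\sigma$ in the small and large noise regimes, for which
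\[
\Pp(\text{success at resolution }\Delta)\le e^{o(\Lambda)}\,Ne^R\beta(\Delta)+o(1),
\]
uniformly over $p\in\cP$, all attackers and all $\Delta$.
\item Consider any learner that fits one level $\sigma$ in the medium noise regime, and fix any $\Delta>0$. There are $p\in\cP$ and a nonrandom point $y$ such that the guess $\hat x=m^\theta_\sigma(y)$ succeeds at resolution $\Delta$ with probability at least $1/e-o(1)$.

Moreover, for each fixed $\lambda>0$, there are $p\in\cP$ and $\lceil N/\lambda\rceil$ nonrandom points whose denoised values recover, at resolution $\Delta$, an expected fraction at least $e^{-\lambda}-o(1)$ of the training set.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:calm} and~\ref{app:wild}.

\begin{remark}
On the sphere of radius $\sqrt d$, we have $\beta(\Delta)\le\Delta^{(d-1)/2}$ and $\cI_\sigma\approx\frac d2\log(1+\sigma^{-2})$ (Lemma~\ref{lem:sphere}). If $\Lambda=O(d)$ and $\Delta$ is a small constant, the success probability therefore tends to zero in part 1. The danger zone is approximately
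\[
\frac1{e^{2\Lambda/d}-1}<\sigma^2<\frac1{N^{2/d}-1}.
\]
For orientation, take $d=3072$ and $N=1000$, and rescale to pixel standard deviation $0.5$. The upper edge is then $\sigma\approx7.4$. The band that controls memorization in the swapping experiment of \cite{dodson} ends at $8.4$.
\end{remark}

\begin{remark}
Homogeneity is used only to make the mean in Lemma~\ref{lem:conc} independent of $x$. For a general reference, such as a pretrained model, the same proofs apply with a change of definitions. Each upper bound on $\cI_\sigma$ is imposed on the largest of these means over the support, and each lower bound on the smallest.
\end{remark}

\subsubsection{Small Noise Regime}

A noisy sample can single out its source among about $e^{\cI_\sigma}$ candidates. The learner therefore mixes the training set with slightly more than $Ne^R$ decoys from $q$, and discards the record of which points are real. It still denoises training points exactly. An attacker has no noisy copy to start from, and knowledge of $p$ raises the odds of any candidate by a factor of at most $e^R$. This is too little to find a real point.

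The decoy set can be exponentially large. Further inside the regime, lattices give the same effect efficiently (see Appendix~\ref{app:lattice}).

\begin{proposition}\label{prop:lattice}
Let $q$ be uniform on the sphere of radius $\sqrt d$, let $R=\rho d/2$ and $\log N=o(d)$, and fix $\rho,h>0$. There is a learner whose denoiser stores $O(Nd^2)$ numbers and is evaluated in $O(Nd^2)$ operations, such that, uniformly over $p\in\cP$:
\begin{enumerate}
\item for each fixed $\sigma$ and $\bm X\sim p_\cD$, with probability tending to one,
\[
\tfrac1d\|m^\theta_\sigma(\bm X_\sigma)-\bm X\|^2\le16\sigma^2e^{-h^2/(32\sigma^2)}+o(1);
\]
\item for each fixed $\Delta$ with $\sqrt\Delta<e^{-\rho/2}-h/2$, every attacker succeeds with probability $o(1)$.
\end{enumerate}
\end{proposition}

Without the weights, the worst-case resolution here is $e^{-\rho}$. So for $\sigma\ll h\ll e^{-\rho/2}$, the model removes almost all noise from training points and leaves that resolution almost unchanged.

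\subsubsection{Large Noise Regime}

At large noise, the empirical optimal denoiser is well approximated by the denoiser of far fewer than $N$ points. The learner selects such a set of synthetic points with the exponential mechanism \cite{mcsherry}. No single training point has enough influence on the selection to be reconstructed from it.

\subsubsection{Medium Noise Regime}

In \cite{dodson}, danger is attributed to two things occurring together: the posterior weight is concentrated, and the Gaussian shells around the training points cover inputs that come from outside the training set. Our two edges are worst-case forms of these conditions. The posterior weight concentrates when $\cI_\sigma>\log N$. When $\cI_\sigma<\log N+R$, the class $\cP$ contains populations made of about $N$ clusters, each with a \emph{prototype} that lies in the Gaussian shell of a typical member.

A constant fraction of the training points are then alone in their clusters. For such a point, the learner cannot tell the prototype from a fresh noisy copy. It must therefore denoise the prototype to the training point, and anyone who knows the prototype can ask it to do so.

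\section{Undertraining the Danger Zone: An Area Law}\label{sec:area}

Theorem~\ref{thm:zone} says where the training gap proposed in \cite{dodson} has to be. Up to the $\epsilon$ margins, one can fit all noise levels outside a gap and still protect the data if and only if the gap contains the danger zone. We now determine the cost of every intermediate choice.

In this section, $q$ is uniform on the sphere of radius $\sqrt d$, $R=\rho d/2$ with $\rho>0$ fixed, and $\log N=o(d)$. We index noise levels by $t=\sigma^{-2}$. Fix any set $S\subset[t_{\min},\infty)$ of trained levels, where $t_{\min}>0$, and any function $\ell:S\to[0,\infty)$.

\begin{definition}
A learner \emph{attains the training curve $\ell$} if, for each $t=\sigma^{-2}\in S$ and $\eta>0$,
\[
\sup_{p\in\cP}\ \Pp\Big(\tfrac1d\|m^\theta_\sigma(\bm X_\sigma)-\bm X\|^2>\ell(t)+\eta\Big)\to0,\qquad\bm X\sim p_\cD.
\]
\end{definition}

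Some accuracy comes for free. The linear denoiser $y\mapsto ty/(1+t)$ has error $1/(1+t)$ and uses no data. Also, a denoiser for one noise level can be reused at any smaller noise level. These two facts complete $\ell$ to the nonincreasing curve
\[
\bar\ell(t):=\min\Big\{\frac1{1+t},\ \inf_{s\in S,\ s\le t}\frac{\ell(s)}{1+(t-s)\ell(s)}\Big\},\qquad t\ge0 .
\]
We define its area and the critical level by
\[
A(t):=\int_0^t\bar\ell(s)\,ds,\qquad t_*:=\inf\Big\{t:\ \frac d2A(t)\ge R\Big\}=\inf\{t:A(t)\ge\rho\}.
\]
We write $\bar\ell(t_*\pm)$ for the one-sided limits. Both are taken to be zero if $t_*=\infty$.

\begin{theorem}[Area law]\label{thm:area}
Fix $\Delta>0$.
\begin{enumerate}
\item If $\Delta>\bar\ell(t_*-)$, then for every learner attaining $\ell$ there are $p\in\cP$ and an attacker that succeeds at resolution $\Delta$ with probability $1-o(1)$. The attacker uses $\theta$ only by evaluating the denoisers.
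\item If $\Delta<\bar\ell(t_*+)$, then there is a learner attaining $\ell$ against which the probability of success at resolution $\Delta$ is $o(1)$, uniformly over $p\in\cP$ and all attackers.
\end{enumerate}
In particular, if $\bar\ell$ is continuous at $t_*$, the minimax reconstruction error is $\Delta_*=\bar\ell(t_*)$.
\end{theorem}

The proof is in Appendix~\ref{app:area}. The attack uses the fact that the area under a denoising error curve is a log-likelihood \cite{guo}. It scores many candidate inputs by this likelihood, keeps the outliers and denoises them. This is a form of the generate-and-filter strategy of \cite{carlini}, and part 2 shows that no attack on the weights does better in the worst case. The defense hides each training point as one path in a tree of decoys.

Two consequences concern the design of training schedules. First, the errors at levels $t>t_*$ do not enter the formula, so they can be driven to zero at no cost. Second, a gap does not undo overfitting at larger noise, since $1/\bar\ell(t)-1-t$ never decreases. The case of one trained level shows the change of regime most simply.

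\begin{corollary}
Let $S=\{t\}$, let $v=1/(1+t)$ be the error of the linear denoiser, and let $\ell=\ell(t)\le v$. Then
\[
\Delta_*=\begin{cases}e^{-\rho}\,\ell/v&\text{if }v>e^{-\rho},\\ e^{-\rho}&\text{if }v<e^{-\rho}.\end{cases}
\]
\end{corollary}

\begin{proof}
We have $A(t)=\log(1/v)$. If $v<e^{-\rho}$, then $t_*=e^\rho-1<t$ and $\bar\ell(t_*)=e^{-\rho}$. If $v>e^{-\rho}$ and $\ell>0$, then $A(s)=\log(1/v)+\log(\ell/\bar\ell(s))$ for $s\ge t$, and we solve $A(t_*)=\rho$. If $v>e^{-\rho}$ and $\ell=0$, then $t_*=\infty$.
\end{proof}

The value $v$ is also the test error of the linear denoiser. Thus, in the danger zone, the ratio of training error to this test error is exactly the factor by which the model must sharpen an attacker's reconstruction. Past the small noise edge, the same ratio forces no sharpening at all.

\section{Discussion}

The pattern of two calm ends and a wild middle holds at the level of the denoising objective, before any architecture is chosen. The sample size sets the large noise edge, and the learner's ignorance of the population sets the width. When $R=o(\log N)$, the zone shrinks to the collapse transition. This suggests that better prior knowledge, for instance from pretraining, permits a narrower training gap.

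The results are minimax statements. The attacks use worst-case populations known to the attacker, and the attack in Theorem~\ref{thm:area} makes exponentially many queries. The defenses show what is possible. We do not claim that gradient descent finds them, and we do not bound their sample quality. They also do not prevent membership inference, since a candidate image can be tested by denoising it. Natural next questions are whether ordinary training creates decoys of its own, and what replaces the area law for anisotropic references.

\appendix

\section{Concentration of the Information Density}\label{app:prelim}

Below, ``w.h.p.'' means with probability tending to one, uniformly over $p\in\cP$. Random $o(\cdot)$ terms are understood in probability.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use Ehrhard's inequality in the manner of \cite{paouris}. The function
\[
g(z):=-\imath_\sigma(x;x+\sigma z)=\log\int\exp\Big(\frac{\langle z,u-x\rangle}{\sigma}-\frac{\|u-x\|^2}{2\sigma^2}\Big)q(du)
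\]
is convex and real analytic, and $\E e^{g(\bm Z)}=1$. We may assume that it is not constant, so that $g=g(\bm Z)$ has a continuous distribution. Let $-\kappa$ be its median. Markov's inequality gives $\kappa\ge-\log2$.

Let $F$ be the standard normal CDF and $\psi(s):=F^{-1}(\Pp(g\le s))$. Ehrhard's inequality \cite{ehrhard} states that $F^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $g$, it shows that $\psi$ is concave. Also $\psi(-\kappa)=0$.

Put $s_0:=\kappa+5\ge4$. Since $1-F(u)\ge e^{-u^2}$ for $u\ge2$, we have $\Pp(g>s_0)\le e^{-s_0}\le1-F(\sqrt{s_0})$, and so $\psi(s_0)\ge\sqrt{s_0}$. As $0<s_0+\kappa\le2s_0$, concavity yields
\[
|\psi(s)|\ge\frac{|s+\kappa|}{2\sqrt{s_0}}\qquad\text{for all }s\le s_0.
\]
For $s>s_0$ we have instead $(s+\kappa)^2\le4s^2\le4e^s$. The variable $\psi(g)$ is standard normal, so
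\[
V:=\E(g+\kappa)^2\le4s_0+4=4\kappa+24.
\]
Finally $\kappa\le\E\imath+\sqrt V$ and $4\sqrt V\le V/2+8$. Hence $\operatorname{Var}(\imath)\le V\le8\,\E\imath+64$.
\end{proof}

By Chebyshev's inequality, for fixed $c>0$ and $B\to\infty$, uniformly over $x$ in the support of $q$,
\begin{equation}\label{eq:cheb}
\cI_\sigma\le B\ \Rightarrow\ \imath\le(1+c)B\ \text{ w.h.p.},\qquad
\cI_\sigma\ge B\ \Rightarrow\ \imath\ge(1-c)B\ \text{ w.h.p.}
\end{equation}
We also use the identities
\begin{equation}\label{eq:one}
\int e^{\imath_\sigma(x;y)}q(dx)=1\ \text{ for every }y,\qquad\int e^{\imath_\sigma(x;y)}q_\sigma(y)\,dy=1\ \text{ for every }x.
\end{equation}

\begin{lemma}\label{lem:sphere}
A ball of radius $r$ contains at most a fraction $(r/s)^{d-1}$ of a sphere of radius $s$. If $q$ is uniform on the sphere of radius $\sqrt d$ and $t=\sigma^{-2}$, then $0\le\frac d2\log(1+t)-\cI_\sigma\le t$.
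\end{lemma}

\begin{proof}
The part of the sphere inside the ball lies on the boundary of a convex subset of the ball. Surface area is monotone on convex bodies, which gives the first claim.

The difference in the second claim equals $\mathrm{KL}(q_\sigma\,\|\,\cN(0,(1+\sigma^2)I_d))$. Let $\chi$ be an independent chi variable with $d$ degrees of freedom, so that $\chi\bm X/\sqrt d$ is standard Gaussian for $\bm X\sim q$. By joint convexity, the divergence is at most $\frac t2\E(\chi-\sqrt d)^2\le\frac t{2d}\E(\chi^2-d)^2=t$.
\end{proof}

\section{The Calm Ends: Proof of Theorem~\ref{thm:zone}, Part 1}\label{app:calm}

The weights are a pair $\theta=(u,\mathcal V)$, with one component for each end.

\subsection{Fitting at Large Noise}

Let $f(x)=(1,x/\sqrt d)\in\R^{d+1}$, so that $\|f\|\le\sqrt2$ on the support of $q$. For a signed measure $\nu$ on this support, define the seminorm
\[
\|\nu\|_\sigma:=\int\Big\|\int f(x)\phi_\sigma(y-x)\,\nu(dx)\Big\|\,dy.
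\]
It is nonincreasing in $\sigma$, because convolution contracts $L^1$. Let $\|\nu\|_*$ be its supremum over the large noise regime. Put $n_0=\lceil N^{1-\epsilon/3}\rceil$.

\begin{lemma}\label{lem:cover}
Let $\hat p$ be the empirical distribution of $n\ge n_0$ independent samples from $p\in\cP$. Then $\E\|\hat p-p\|_*\to0$, uniformly in $p$ and $n$.
\end{lemma}

\begin{proof}
We use the standard truncation argument for importance sampling \cite{chatterjee}. Fix $\sigma$ in the regime, and let $\omega(x,y)=\phi_\sigma(y-x)/p_\sigma(y)$ and $H=N^{1-\epsilon/2}$. For $\bm X\sim p$,
\[
\log\omega(\bm X,\bm X_\sigma)=\imath_\sigma(\bm X;\bm X_\sigma)+\log\frac{q_\sigma}{p_\sigma}(\bm X_\sigma).
\]
The first term is at most $(1-3\epsilon/4)\log N$ w.h.p.\ by \eqref{eq:cheb}. The second is at most $(\epsilon/4)\log N$ w.h.p.\ by Markov's inequality. Thus $\delta:=\Pp(\omega(\bm X,\bm X_\sigma)>H)\to0$, uniformly in $\sigma$.

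Now write $\phi_\sigma(y-x)=p_\sigma(y)\omega(x,y)$ and split $\omega$ at $H$. For every $y$ we have $\int\omega^2\mathbf 1\{\omega\le H\}\,p(dx)\le H$. A variance bound on this part and the triangle inequality on the other give
\[
\E\|\hat p-p\|_\sigma\le\sqrt{2H/n}+2\sqrt2\,\delta\to0.
\]
Monotone convergence in $\sigma$ completes the proof.
\end{proof}

For $u=(u_1,\dots,u_{n_0})$, let $p_u$ be its empirical distribution. The learner draws $u$ with density proportional to $\exp(-\tau\|p_u-p_\cD\|_*)$ relative to $q^{\otimes n_0}$, where $\tau=(R+1)\sqrt{n_0N}$. Among all laws of $u$, this one minimizes $\tau\E\|p_u-p_\cD\|_*$ plus the divergence from $q^{\otimes n_0}$. We compare it with $p^{\otimes n_0}$, whose divergence is at most $n_0R$. By Lemma~\ref{lem:cover},
\[
\E\|p_u-p_\cD\|_*\le\E_{u'\sim p^{\otimes n_0}}\|p_{u'}-p\|_*+\E\|p_\cD-p\|_*+n_0R/\tau\to0.
\]
Outside the small noise regime, the learner uses the empirical optimal denoiser $m^u_\sigma$ of the points $u$.

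To bound its excess error, let $(a,b)$ and $(a',b')$ be the values of $\int f(x)\phi_\sigma(y-x)\nu(dx)$ for $\nu=p_\cD$ and $\nu=p_u$. Then $a$ is the density of noisy training samples at $y$, and
\[
a\,\frac{\|m_\sigma(y)-m^u_\sigma(y)\|}{\sqrt d}=\Big\|b-b'+(a'-a)\frac{m^u_\sigma(y)}{\sqrt d}\Big\|\le\sqrt2\,\|(a,b)-(a',b')\|.
\]
Since $\|m_\sigma-m_\sigma^u\|\le2\sqrt d$, it follows that $\cE_\sigma(p)\le2\sqrt2\,\E\|p_u-p_\cD\|_*\to0$ throughout the large noise regime.

Changing one training point changes $\|p_u-p_\cD\|_*$ by at most $2\sqrt2/N$. It therefore changes the density of $u$ by a factor of at most $e^\alpha$, where
\begin{equation}\label{eq:dp}
\alpha:=4\sqrt2\,\tau/N=o(\Lambda).
\end{equation}

\subsection{Fitting at Small Noise}

Draw $M=\lceil e^{(1+\epsilon/4)\Lambda}\rceil$ independent decoys from $q$. Let $\mathcal V$ be the unordered multiset of decoys and training points. An entry $v$ \emph{matches} an input $y$ if $\imath_\sigma(v;y)>(1+\epsilon/2)\Lambda$. In the small noise regime, the denoiser returns the matching entry if there is exactly one, and $m^u_\sigma(y)$ otherwise.

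Let $y=x_i+\sigma\bm Z$. By \eqref{eq:cheb}, $x_i$ matches w.h.p. The other entries are independent of $y$. By \eqref{eq:one} and Markov's inequality, the probability that any of them matches is at most $(M+Ne^R)e^{-(1+\epsilon/2)\Lambda}\to0$. The denoiser thus returns $x_i$ w.h.p., and its squared error never exceeds $4d$. So the training error tends to zero, and so does its excess $\cE_\sigma(p)$.

\subsection{The Bound on Reconstruction}

We bound the probability that $\|\hat x-x_1\|\le r:=\sqrt{\Delta d}$. Condition on $x_2,\dots,x_N$ and on the attacker's randomness. By \eqref{eq:dp}, at the cost of a factor $e^\alpha$ we may draw $u$ with a fixed point in place of $x_1$, and then condition on $u$ too. At the cost of a factor $e^R$, we may then draw $x_1$ from $q$.

Now $\hat x$ is a function of the unordered multiset $\mathcal V'$ consisting of $x_1$ and the decoys. These are $n=M+1$ independent samples from $q$. By exchangeability, the remaining probability is at most
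\[
\frac1n\,\E\max_z|\mathcal V'\cap B(z,r)|.
\]
The smallest ball enclosing a finite set is determined by at most $d+1$ of its points. Hence the maximum is attained at the center determined by one of at most $n^{d+1}$ index sets of size at most $d+1$. For each index set, the number of other points within distance $r$ of that center is dominated by a $\mathrm{Bin}(n,\beta(\Delta))$ variable. The inequality $\E\max_jW_j\le\log\sum_j\E e^{W_j}$ gives
\[
\E\max_z|\mathcal V'\cap B(z,r)|\le(d+1)(1+\log n)+2n\beta(\Delta).
\]
A union bound over the $N$ training points shows that the success probability is at most
\[
2e^\alpha Ne^R\beta(\Delta)+e^{\alpha+\Lambda}(d+1)(1+\log n)/n.
\]
Since $\log d=o(\Lambda)$, the last term is $e^{-\epsilon\Lambda/4+o(\Lambda)}\to0$. \qed

\section{The Wild Middle: Proof of Theorem~\ref{thm:zone}, Part 2}\label{app:wild}

\subsection{Populations with Prototypes}

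Both attacks use the following construction. Given $\sigma$, suppose that $a\ge0$ and an integer $M$ satisfy
\begin{equation}\label{eq:cond}
\delta:=\Pp_{\bm X\sim q}\big(\imath_\sigma(\bm X;\bm X_\sigma)>a\big)\to0,\qquad4+\frac{2e^a(1+2\log N)}M\le\frac{e^R}2.
\end{equation}
Define a probability density relative to $q$ by
\[
k(x\mid y):=e^{\imath_\sigma(x;y)}\mathbf 1\{\imath_\sigma(x;y)\le a\}+c(y),
\]
where $c(y)\in[0,1]$ normalizes it. In words, we draw $x$ from the posterior of $q$ given $y$, and redraw it from $q$ if $\imath_\sigma(x;y)>a$.

Draw prototypes $y_1,\dots,y_M$ independently from $q_\sigma$. Draw labels $J_1,\dots,J_N$ independently and uniformly from $\{1,\dots,M\}$, and then draw $x_i\sim k(\cdot\mid y_{J_i})\,q$ independently. We call $i$ \emph{isolated} if no other index has its label. We call a prototype \emph{unused} if no label points to it.

\begin{lemma}\label{lem:proto}
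This experiment has the following properties.
\begin{enumerate}
\item[(i)] There is $p\in\cP$, depending only on the prototypes, such that drawing $\cD$ i.i.d.\ from $p$ instead changes the joint law of the prototypes and $\cD$ by at most $2/N$ in total variation.
\item[(ii)] Given the labels, an unused prototype has law $q_\sigma$ and is independent of $\cD$.
\item[(iii)] Given the labels, each training point has law at most $2q$. If $i$ is isolated, then $x_i$ is independent of the other points, and the laws of $(\cD,y_{J_i})$ and $(\cD,x_i+\sigma\bm Z)$ differ by at most $2\delta$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $k\le B:=2e^a$, and $\int k(x\mid y)q_\sigma(y)\,dy\le2$ by \eqref{eq:one}. Given the prototypes, the data are i.i.d.\ from $\tilde p=f\,q$, where $f=\frac1M\sum_jk(\cdot\mid y_j)$.

Given $x_1$ and $J_1$, the sum $\Sigma=\sum_{j\ne J_1}k(x_1\mid y_j)$ has independent terms in $[0,B]$ with means at most $2$. Hence $\E e^{\Sigma/B}\le e^{4M/B}$, and $\Pp(\Sigma>4M+2B\log N)\le N^{-2}$. By \eqref{eq:cond}, the set $\mathcal G=\{f\le e^R/2\}$ therefore satisfies $\E\,\tilde p(\mathcal G^c)\le N^{-2}$.

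Let $p=\tilde p(\cdot\mid\mathcal G)$ if $\tilde p(\mathcal G)\ge1/2$, and $p=q$ otherwise. Then $p\in\cP$, and its total variation distance from $\tilde p$ is at most $2\tilde p(\mathcal G^c)$. Summing over $N$ samples proves (i).

Part (ii) and the first claim of (iii) follow from the construction. If $i$ is isolated, the pair $(x_i,y_{J_i})$ is independent of the other training points. Its law is within $\delta$ of that of $(\bm X,\bm X_\sigma)$ with $\bm X\sim q$, because a redraw occurs with probability $\delta$. The same is then true of $(x_i,x_i+\sigma\bm Z)$. This proves (iii).
\end{proof}

\subsection{The Attack}

Take $M=\lceil N/\lambda\rceil$ and $a=(1-\epsilon/2)\Lambda$. The medium regime is nonempty, so $R\ge2\epsilon\log N\to\infty$. We have $e^a/M\le\lambda e^{R-\epsilon\Lambda/2}$, and $\delta\to0$ by \eqref{eq:cheb}. So \eqref{eq:cond} holds for large $d$.

Let $i$ be a uniformly random index and $y=x_i+\sigma\bm Z$. The index is isolated with probability $(1-1/M)^{N-1}\to e^{-\lambda}$. Condition on this event. We have
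\[
1-w_i(y,\sigma)\le e^{-\imath_\sigma(x_i;y)}\sum_{l\ne i}e^{\imath_\sigma(x_l;y)}.
\]
The sum has mean at most $2N$, by Lemma~\ref{lem:proto}(iii) and \eqref{eq:one}. By \eqref{eq:cheb}, $\imath_\sigma(x_i;y)\ge(1+\epsilon/2)\log N$ w.h.p. Hence $w_i\to1$ and $\|m_\sigma(y)-x_i\|^2=o(d)$.

The learner fits level $\sigma$, so Markov's inequality and Lemma~\ref{lem:proto}(i) give $\|m^\theta_\sigma(y)-m_\sigma(y)\|^2=o(d)$. By Lemma~\ref{lem:proto}(iii), we may replace $y$ by the prototype $y_{J_i}$. Therefore
\[
\Pp\big(i\text{ is isolated and }\|m^\theta_\sigma(y_{J_i})-x_i\|^2\le\Delta d\big)\to e^{-\lambda}.
\]
So the $M$ prototypes recover an expected fraction at least $e^{-\lambda}-o(1)$ of the training set. Distinct isolated indices have distinct prototypes. For $\lambda=1$, a uniformly chosen prototype is thus a successful query with probability at least $1/e-o(1)$.

By Lemma~\ref{lem:proto}(i), both conclusions persist when $\cD$ is drawn from $p$. Averaging lets us fix the prototypes, the population and the chosen query. \qed

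\section{Proof of Theorem~\ref{thm:area}}\label{app:area}

Put $g(t):=1/\bar\ell(t)-1-t\in[0,\infty]$. This is the supremum of $0$ and of the numbers $1/\ell(s)-1-s$ for $s\in S$ with $s\le t$. Hence $g$ is nondecreasing, and it vanishes on $[0,t_{\min})$.

\subsection{The Attack}

Suppose first that $g=0$ on $(0,t_*)$. Then $\bar\ell(t_*-)=e^{-\rho}$. A spherical cap of fixed angular radius $\varphi<\pi/2$ has measure $(\sin\varphi)^{d+o(d)}$ \cite{shannon}. So a cap of measure $e^{-R}$ lies in a ball of squared radius $(e^{-\rho}+o(1))d$. We take $p$ uniform on this cap, and the attacker outputs the center of the ball.

\paragraph{Reduction to finitely many levels.}
In the remaining case $\log(1+t_*)>\rho$, so we can choose $T<t_*$ with
\[
A(T)<\rho<\log(1+T),\qquad\bar\ell(T-)<\Delta.
\]
Replace $S$ by a finite subset of $S\cap(0,T)$, and add a small positive constant to $\ell$. The learner still attains the new curve. Along a suitable increasing sequence of subsets, with the constant decreasing to zero, the new functions $g$ increase to the old one at its continuity points, and so do their left limits at $T$. So we can preserve the displayed inequalities. We also discard the levels at which $g$ does not increase.

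Let $t_1<\dots<t_K$ be the remaining levels. Put $t_0=0$, $t_{K+1}=T$, $h_k=t_{k+1}-t_k$, $a_0=1$ and $a_k=\ell(t_k)$. Then $\bar\ell(t)=a_k/(1+(t-t_k)a_k)$ on $[t_k,t_{k+1})$, so
\begin{equation}\label{eq:finite}
A(T)=\sum_{k=0}^K\log(1+h_ka_k)<\rho,\qquad\frac{a_K}{1+h_Ka_K}<\Delta.
\end{equation}

\paragraph{The population.}
Let $\sigma=T^{-1/2}$. By Lemma~\ref{lem:sphere}, $R<\cI_\sigma=O(d)$ for large $d$. Put $\eta=(\rho-A(T))/8$, and apply Lemma~\ref{lem:proto} with
\[
a=\cI_\sigma+\eta d,\qquad M=\lceil e^{\cI_\sigma-R+2\eta d}\rceil.
\]
Condition \eqref{eq:cond} holds by Lemma~\ref{lem:conc} and because $e^a/M\le e^{R-\eta d}$. Since $N^2/M\to0$, all indices are isolated w.h.p.

\paragraph{The test.}
For each prototype $y$, the attacker samples a Brownian bridge $(Y_t)_{0\le t\le T}$ from $0$ to $Ty$. It computes
\[
\xi_k=Y_{t_{k+1}}-Y_{t_k},\qquad\hat x_0=0,\qquad\hat x_k=m^\theta_{1/\sqrt{t_k}}(Y_{t_k}/t_k)\quad(k\ge1).
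\]
If $y=x+\sigma\bm Z$, then $Y_t-tx$ is a standard Brownian motion. Consider three probability densities for $\xi=(\xi_0,\dots,\xi_K)$:
\begin{itemize}
\item $\pi_x$, under which the $\xi_k\sim\cN(h_kx,h_kI_d)$ are independent;
\item $\pi_q=\int\pi_x\,q(dx)$;
\item $\pi_\theta$, under which $\xi_k\sim\cN(h_k\hat x_k,\,h_k(1+h_ka_k)I_d)$ given $\xi_0,\dots,\xi_{k-1}$.
\end{itemize}
The attacker accepts the prototype if
\[
\log\frac{\pi_\theta(\xi)}{\pi_q(\xi)}\ge\gamma:=\cI_\sigma-\frac d2A(T)-\eta d.
\]
It chooses an accepted prototype uniformly at random and outputs $\hat x=(\hat x_K+a_K\xi_K)/(1+h_Ka_K)$.

\paragraph{Unused prototypes are rejected.}
For an unused prototype, $\xi$ has density $\pi_q$ and is independent of $\theta$. By Markov's inequality, it is accepted with probability at most $e^{-\gamma}$. The expected number of accepted unused prototypes is at most $Me^{-\gamma}\le2e^{-\eta d}$.

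\paragraph{Most used prototypes are accepted and accurate.}
Let $i$ be a uniformly random index and $x=x_i$. By Lemma~\ref{lem:proto}(iii), we may replace its prototype by $y=x+\sigma\bm Z$. Then $\xi_k=h_kx+\sqrt{h_k}\bm Z_k$, with $\bm Z_k$ standard Gaussian and independent of $(x,\hat x_k)$.

The learner attains $\ell$, so Lemma~\ref{lem:proto}(i) gives $\|\hat x_k-x\|^2\le a_kd+o(d)$. This also holds for $k=0$. Consequently $\|\xi_k-h_k\hat x_k\|^2\le h_k(1+h_ka_k)d+o(d)$, and
\[
\log\frac{\pi_\theta}{\pi_x}=\sum_{k=0}^K\Big[\frac{\|\bm Z_k\|^2}2-\frac{\|\xi_k-h_k\hat x_k\|^2}{2h_k(1+h_ka_k)}-\frac d2\log(1+h_ka_k)\Big]\ge-\frac d2A(T)-o(d).
\]
The endpoint $Y_T$ is a sufficient statistic for $x$. Hence $\log(\pi_x/\pi_q)=\imath_\sigma(x;y)$, which is $\cI_\sigma+o(d)$ by Lemma~\ref{lem:conc}. So the prototype is accepted w.h.p. By \eqref{eq:finite}, the output computed from it satisfies, w.h.p.,
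\[
\|\hat x-x\|^2=\frac{\|\hat x_K-x+a_K\sqrt{h_K}\bm Z_K\|^2}{(1+h_Ka_K)^2}\le\frac{a_Kd}{1+h_Ka_K}+o(d)\le\Delta d.
\]
Thus, w.h.p., at most $N$ prototypes are accepted, and $(1-o(1))N$ of them lead to success. By Lemma~\ref{lem:proto}(i) and averaging, the attack succeeds with probability $1-o(1)$ for some fixed choice of prototypes and the corresponding $p\in\cP$. \qed

\subsection{The Defense}

\paragraph{Parameters.}
Choose $T>t_*$ with $\bar\ell(T)>\Delta$. Then $A(T)>\rho$ and $g(T)<\infty$. Round $g$ upward on a fine grid, obtaining a nondecreasing right-continuous step function $\tilde g$ on $[0,T)$. We can arrange that $\tilde g$ vanishes near $0$, that $g\le\tilde g\le g(T)$, and that $\int_0^T(1+t+\tilde g(t))^{-1}dt>\rho$.

Let $t_1<\dots<t_K$ be its jumps, where $K\ge0$. Put $t_0=0$, $t_{K+1}=T$ and $t_{K+2}=\infty$. Let $b_k=1/(1+\tilde g(t_k))$ for $k\le K$ and $b_{K+1}=0$, so that $1=b_0>\dots>b_{K+1}$. We will attain the curve
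\[
\tilde\ell(t):=\frac{b_k}{1+b_kt}\qquad\text{for }t\in[t_k,t_{k+1}),\quad0\le k\le K+1.
\]
It satisfies $\tilde\ell\le\bar\ell\le\ell$ on $S$, and $\tilde\ell(T-)\ge\bar\ell(T)>\Delta$.

For $1\le k\le K+1$, let $r_k=\log\frac{1+b_{k-1}t_k}{1+b_kt_k}>0$. Regrouping the terms gives
\begin{equation}\label{eq:total}
\sum_{k=1}^{K+1}r_k=\sum_{k=0}^K\log\frac{1+b_kt_{k+1}}{1+b_kt_k}=\int_0^T\tilde\ell(t)\,dt>\rho.
\end{equation}
Replacing $t_l$ by $T$ can only increase $r_l$, and it makes the sum telescope. Hence, for every $k$,
\begin{equation}\label{eq:suffix}
\exp\Big(\sum_{l\ge k}r_l\Big)\le1+b_{k-1}T\le\frac{b_{k-1}}{\tilde\ell(T-)}.
\end{equation}
Fix $\Delta'\in(\Delta,\tilde\ell(T-))$. Then fix $\eta\in(0,\min_kr_k)$ so small that
\[
\sum_k(r_k-\eta)>\rho,\qquad\sqrt\Delta+2\eta\le(1-\eta)\sqrt{\Delta'},
\]
which is possible by \eqref{eq:total}. Let $n_k=\lfloor e^{(r_k-\eta)d/2}\rfloor$. Below, $c$ and $C$ denote positive constants that depend only on these fixed parameters.

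\paragraph{The weights.}
A \emph{random tree} has depth $K+1$, and each node of depth $k-1$ has $n_k$ children. Each edge into depth $k$ carries an independent vector with law $\cN(0,(b_{k-1}-b_k)I_d)$. The \emph{position} of a node is the sum of the vectors on its path from the root.

To \emph{plant} a point $x$, let $G=\chi x/\sqrt d$, with $\chi$ an independent chi variable with $d$ degrees of freedom. Draw $(V_1,\dots,V_{K+1})$ from the law of the vectors along a path, conditioned on $\sum_kV_k=G$. Write these vectors on the path to a uniformly random leaf. The learner plants each training point in its own tree, and $\theta$ consists of the $N$ trees, with the planted paths unmarked.

If $x\sim q$, then $G$ is standard Gaussian. In this case the result is again a random tree, and the planted leaf is uniform and independent of it. By rotation invariance, the Gram matrix of $(x,V_1,\dots,V_{K+1})$ has the same law for every $x$ on the sphere.

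Call a leaf \emph{typical} if, for each $0\le k\le K$, its distance from its ancestor of depth $k$ lies between $(1-\eta)\sqrt{b_kd}$ and $(1+\eta)\sqrt{b_kd}$. For every $x$, the planted leaf is typical with probability at least $1-Ce^{-cd}$. When it is typical, $\|G-x\|\le\eta\sqrt d$.

\paragraph{The denoiser.}
Define $c_k\in(0,1)$ by $1-c_k^2=e^{-r_k+\eta/2}$. On input $y$ at level $t\in[t_j,t_{j+1})$, descend $j$ steps in each tree as follows. At a node of depth $k-1$ with position $u$, an outgoing edge \emph{passes} if its vector has cosine at least $c_k$ with $y-u$. Follow the passing edge if there is exactly one, and otherwise abandon the tree. Among the trees that remain, take the final position $u$ nearest to $y$ and return
\[
\frac{u+b_jt\,y}{1+b_jt}.
\]
If no tree remains, return $0$.

\paragraph{The curve is attained.}
Let $y=x_i+\sigma\bm Z$ with $\sigma=t^{-1/2}$. A nonplanted edge leaving a planted node, in any tree, is independent of $y$ and of the position of that node. By Lemma~\ref{lem:sphere}, it passes with probability at most $(1-c_k^2)^{(d-1)/2}$. The probability that any such edge passes is therefore at most $CNe^{-\eta d/4}\to0$.

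In tree $i$, the cosine of the planted edge into depth $k\le j$ converges to a positive number $c_k'$, where
\[
1-(c_k')^2=\frac{b_k+\sigma^2}{b_{k-1}+\sigma^2}\le e^{-r_k}
\]
because $t\ge t_k$. So $c_k'>c_k$. Hence, w.h.p., tree $i$ remains, and every remaining tree $l$ ends at the position $U_l$ of its planted node of depth $j$.

The $N=e^{o(d)}$ points $U_l$ are independent of $\bm Z$. Therefore $|\langle\bm Z,U_l-x_i\rangle|\le o(\sqrt d)\|U_l-x_i\|$ for all $l$ simultaneously. Since $\|U_i-x_i\|^2=b_jd+o(d)$, the position $u$ nearest to $y$ also satisfies $\|u-x_i\|^2\le b_jd+o(d)$. The squared error of the denoiser is then
\[
\frac{\|u-x_i+b_j\sqrt t\,\bm Z\|^2}{(1+b_jt)^2}\le\frac{(b_j+b_j^2t)\,d}{(1+b_jt)^2}+o(d)=\tilde\ell(t)\,d+o(d).
\]

\paragraph{The data are hidden.}
We first show that no single guess is close to many typical leaves.

\begin{lemma}\label{lem:list}
There is a constant $L$ such that, for large $d$, with probability at least $1-e^{-\rho d}$, no ball of radius $(\sqrt\Delta+\eta)\sqrt d$ contains $L$ typical leaves of a random tree.
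\end{lemma}

\begin{proof}
If such a ball contains a typical leaf, its center has norm at most $2\sqrt d$. We move the center to an $\eta\sqrt d$-net of size at most $(1+4/\eta)^d$, and enlarge the radius to $(1-\eta)\sqrt{\Delta'd}$. Fix one of the resulting balls $B$. We bound the expected number of ordered $L$-tuples of distinct typical leaves in $B$.

Fix fewer than $L$ leaves, and condition on the vectors along their paths. The path to any further leaf departs from the union of these paths and the root at a node of some depth $k-1$. For each $k$, there are at most $L\prod_{l\ge k}n_l$ such leaves. The displacement of such a leaf from that node is an isotropic Gaussian vector, independent of the conditioning. If the leaf is typical, this vector has norm at least $(1-\eta)\sqrt{b_{k-1}d}$. By Lemma~\ref{lem:sphere}, the leaf is typical and in $B$ with conditional probability at most $(\Delta'/b_{k-1})^{(d-1)/2}$.

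By \eqref{eq:suffix}, the conditional expected number of further typical leaves in $B$ is at most
\[
CL\big(\Delta'/\tilde\ell(T-)\big)^{d/2}\le CLe^{-cd}.
\]
By induction, the expected number of $L$-tuples is at most $(CL)^Le^{-cLd}$. For a large constant $L$, a union bound over the net proves the lemma.
\end{proof}

Suppose that $\|\hat x-x_i\|^2\le\Delta d$ and that the planted leaf of tree $i$ is typical. Then this leaf lies within $(\sqrt\Delta+\eta)\sqrt d$ of $\hat x$. Condition on the other trees and on the attacker's randomness. At the cost of a factor $e^R$, we may draw $x_i$ from $q$. The planted leaf is then uniform and independent of tree $i$, and hence of $\hat x$. By Lemma~\ref{lem:list} and a union bound over $i$, the success probability is at most
\[
N\Big[Ce^{-cd}+e^{\rho d/2}\Big(\frac L{\prod_kn_k}+e^{-\rho d}\Big)\Big].
\]
This tends to zero, because $\sum_k(r_k-\eta)>\rho$ and $\log N=o(d)$. \qed

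\section{Proof of Proposition~\ref{prop:lattice}}\label{app:lattice}

For each $l$, let $G_l=\chi_lx_l/\sqrt d$ as above, and draw an independent uniformly random orthogonal matrix $O_l$. The learner stores $O_l$ and the coordinates of $O_l^\top G_l$ modulo $h$. These determine the shifted lattice $G_l+hO_l\mathbb Z^d$. The denoiser returns the nearest point in the union of the $N$ lattices, which it finds by rounding.

\paragraph{Training error.}
Let $y=x_i+\sigma\bm Z$ and $v_l=\|y-G_l\|^2/d$. Since $\log N=o(d)$, we have $v_l=\sigma^2+\|x_i-G_l\|^2/d+o(1)$ uniformly in $l$, and the $v_l$ are bounded w.h.p.

Given $y$ and $G_l$, the vector $w_l=O_l^\top(y-G_l)$ is uniform on a sphere. Write it as a normalized Gaussian vector and apply Bernstein's inequality. For any fixed Lipschitz function $f$, this gives, uniformly in $l$,
\begin{equation}\label{eq:lln}
\frac1d\sum_{j=1}^df(w_{l,j})^2=\E f(\sqrt{v_l}\,\zeta)^2+o(1),\qquad\zeta\sim\cN(0,1).
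\end{equation}
First take $f=\operatorname{dist}(\cdot,h\mathbb Z)$. The Fourier series of $f^2$ shows that
\[
\frac{d}{dv}\,\E f(\sqrt v\,\zeta)^2=2\sum_{n\ge1}(-1)^{n+1}e^{-2\pi^2n^2v/h^2}>0.
\]
As $v_i=\sigma^2+o(1)$, the nearest lattice $l$ must have $v_l=\sigma^2+o(1)$. Thus $\|G_l-x_i\|=o(\sqrt d)$.

The output is $G_l$ plus $O_l$ applied to the coordinatewise rounding of $w_l$. Rounding a number $w$ to $h\mathbb Z$ gives a value of magnitude at most $4(|w|-h/4)_+$. We apply \eqref{eq:lln} to this function and use $\E(|\zeta|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. This proves part 1.

\paragraph{Reconstruction.}
Fix a small $\eta>0$. W.h.p., all $l$ satisfy $\|G_l-x_l\|\le\eta\sqrt d$. Fix $i$, and condition on $O_i$, on the other training points and their stored values, and on the attacker's randomness. At the cost of a factor $e^R$, draw $x_i$ from $q$, so that $w=O_i^\top G_i$ is standard Gaussian.

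On the event above, success for $x_i$ requires two things. First, $\|w\|\ge(1-\eta)\sqrt d$, and there the Gaussian density is at most $(2\pi e)^{-d/2}e^{\eta d}$. Second, $w$ lies in a ball of radius $(\sqrt\Delta+\eta)\sqrt d$ whose center depends only on $w$ modulo $h$.

Put $s=\sqrt\Delta+\eta+h/2$. The cubes of side $h$ centered at the points of a shifted lattice in such a ball are disjoint, and they lie in a ball of radius $s\sqrt d$. That ball has volume at most $(2\pi e)^{d/2}s^d$. Integrating over shifts, the set of $w$ that meet the second requirement has at most the same volume. The success probability is therefore at most
\[
Ne^{\rho d/2}e^{\eta d}s^d+o(1).
\]
Since $\sqrt\Delta+h/2<e^{-\rho/2}$, this tends to zero for small $\eta$. \qed

\end{document}
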